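# Breakdown of quasi-likelihood inference near the threshold of higher-order SIS epidemics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lalovic, Georgiou and Kiss estimate the $K$ transmission rates of a simplicial SIS epidemic from one surviving trajectory, using either the likelihood of the $Q$-process or a cheaper working score. Their limit theorems are local, and they assume identifiability and non-singular information matrices. We determine which of these hypotheses can be dropped in this model.

Identifiability and non-singularity of the Fisher information always hold. The Godambe information of the working score is always non-singular for $K=1$. For every $K\ge2$ and every sufficiently large population size $N$, it is singular at some parameter values, and there no root of the working score converges faster than $T^{-1/4}$ in the observation time $T$. On an open set of parameters, the consistent root is unstable for the EM iteration with frozen Doob factors.

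For $K=2$ we trace the failure to a phase of the $Q$-process that occupies a strip of width of order $N^{-1/2}$ below the saddle-node threshold, and we find its boundary. In this strip, for large $N$, both score equations have a second root on the supercritical side of the threshold. Locality therefore cannot be dropped either.

## 1. Introduction

An epidemic that has been recorded for a long time has avoided extinction for a long time, and estimates of its rates must allow for this selection. A standard device is the $Q$-process, the chain conditioned never to die out. It has been used for inference in branching processes [3] and in linear birth-death processes [6]. Lalovic, Georgiou and Kiss [10] applied it to the simplicial SIS model [8], in which groups of up to $K$ infected individuals transmit jointly. Their conditional maximum likelihood estimator (MLE) involves derivatives of a Perron eigenvector. To avoid these, they also propose a quasi-maximum likelihood estimator (QMLE) and suggest an EM-type implementation. They prove asymptotic normality of both estimators under non-degeneracy assumptions, for roots in a sufficiently small neighbourhood of the truth.

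The large-population behaviour of conditioned birth-death chains is well understood when the mean-field equation has a stable positive equilibrium. Sharp results are given in [4] for logistic models and in [7] for bistable models with non-degenerate equilibria. The WKB analysis of [2] approaches the saddle-node bifurcation from the side on which the equilibrium exists. In these regimes the extinction rate is exponentially small. On the other side of the bifurcation, the flow still slows down near the vanished equilibrium, which is called a *ghost*. Noisy passage times through a ghost are studied in [5, 11]. We know of no earlier description of the $Q$-process in that regime.

This article asks whether the hypotheses of [10] are technical or reflect real limits of the method. The answer differs between the two estimators. The non-degeneracy assumptions for the MLE are automatic. The one for the QMLE is automatic for pairwise transmission, but fails at some parameter values in every higher-order model with a large enough population. The restriction to a small neighbourhood is needed for both score equations. These results do not contradict the theorems of [10]. They show how far those theorems can be extended.

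The proofs combine an exact formula for the sensitivity of the working score with ground-state estimates. For the latter we use Agmon's weighted identity [1], IMS localisation and the harmonic approximation [9, 13]. The passage from a singular Jacobian to a fourth-root rate goes back at least to Sargan [12], and multiple roots of estimating equations are surveyed in [14].

Section 2 sets out the model and summarises the results. Section 3 derives the sensitivity formula and verifies the hypotheses that always hold. Section 4 states the asymptotic theorems, and Section 5 discusses them. Their proofs are in Appendices A and B.

## 2. Model and main results

### 2.1 The simplicial SIS model and its Q-process

Let $N\ge K+1\ge2$ and $\theta=(\beta_1,\dots,\beta_K,\mu)\in\Theta=(0,\infty)^{K+1}$. The number of infected individuals is a birth-death chain on $\{0,\dots,N\}$ with rates
$$
\lambda_k=\sum_{i=1}^K\beta_if_i(k),\qquad f_i(k)=\binom ki(N-k),\qquad \mu_k=\mu k .
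$$
The $f_i$ are linearly independent on $\{1,\dots,N-1\}$. The ratio $\rho_k=\lambda_k/\mu_k$ equals $\rho(k/N)$, where
$$
\rho(x)=(1-x)g(x),\qquad g(x)=\sum_{i=1}^K\frac{N^i\beta_i}{\mu\, i!}\prod_{j=1}^{i-1}\Big(x-\frac jN\Big).\tag{2.1}
$$
We call $\theta$ *subcritical* if $\max_{[0,1]}\rho<1$ and *supercritical* if $\max_{[0,1]}\rho>1$.

Let $-E<0$ be the principal eigenvalue of the generator killed at $0$. Let $h$ be its positive right eigenvector, and put $R_k=h_{k+1}/h_k$. The $Q$-process on $\{1,\dots,N\}$ has rates
$$
\tilde\lambda_k=\lambda_kR_k,\qquad \tilde\mu_{k+1}=\mu_{k+1}/R_k\quad(1\le k<N),\qquad \tilde\lambda_N=\tilde\mu_1=0 .
$$
We write $\pi$ for its invariant law, $\pi(\cdot)$ for expectation under $\pi$, and
$$
F_k=\pi_k\tilde\lambda_k=\pi_{k+1}\tilde\mu_{k+1},\qquad F_0=F_N=0,
$$
for its stationary flux.

### 2.2 Scores and hypotheses

A path on $[0,T]$ gives occupation times $T_k$ and numbers $N_k^\pm$ of upward and downward jumps from $k$. The conditional log-likelihood is
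$$
\tilde\ell_T(\theta)=\sum_{k<N}\big(N_k^+\log\tilde\lambda_k+N_{k+1}^-\log\tilde\mu_{k+1}\big)-\sum_kT_k(\tilde\lambda_k+\tilde\mu_k).
$$
The naive estimator maximises the same expression without tildes, denoted by $\ell_T$. The QMLE is a root of the working score $\bar U_T$, whose components are
$$
\sum_{k<N}\frac{f_i(k)}{\lambda_k}\big(N_k^+-T_k\tilde\lambda_k\big)\quad(1\le i\le K),\qquad \frac1\mu\sum_{k\ge2}\big(N_k^--T_k\tilde\mu_k\big).
$$

Under the $Q$-process with parameter $\theta_0$, the vector $(T_k,N_k^+,N_{k+1}^-)/T$ converges almost surely to $(\pi_k,F_k,F_k)$, with error $O_P(T^{-1/2})$. Hence $\ell_T/T$, $\tilde\ell_T/T$ and $\bar U_T/T$ converge, locally uniformly with their derivatives, to functions $\Lambda$, $\tilde\Lambda$ and $\Psi$. By the martingale central limit theorem, $T^{-1/2}\bar U_T(\theta_0)$ is asymptotically $\mathcal N(0,\mathcal J)$, and $\mathcal J$ is positive definite. Put
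$$
H=-D\Psi(\theta_0),\qquad \Delta(\theta_0)=\det H/\det\mathcal J .
$$
The function $\Delta$ is continuous and invariant under $\theta\mapsto t\theta$.

Assumptions 6.1–6.3 of [10] are as follows.

- **(I)** The rates of the $Q$-process determine $\theta$.
- **(F)** The Fisher information of the $Q$-process is positive definite at $\theta_0$.
- **(G)** The Godambe information is positive definite at $\theta_0$. Equivalently, $\Delta(\theta_0)\ne0$.

Theorem 6.5 of [10] states that, under (I) and (F), a root of $\nabla\tilde\ell_T$ lying in a sufficiently small neighbourhood of $\theta_0$ is consistent and asymptotically normal at rate $T^{-1/2}$. Theorem 6.6 states the same for $\bar U_T$ under (I) and (G).

In all statements about estimators, $T\to\infty$ with $N$, $\theta_0$ and the initial state fixed. By [10, Proposition A.3], for large $T$ the law of the original chain conditioned to survive until $T$ has a density with respect to the $Q$-process law that is bounded above and below by positive constants. Our statements in probability therefore hold under either law.

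### 2.3 Main results

1. Conditions (I) and (F) always hold, and so does (G) when $K=1$ (Theorem 3.2).
2. For each $K\ge2$ and large $N$, $\Delta$ takes both signs. Where it vanishes, the QMLE cannot beat the rate $T^{-1/4}$. Where it is negative, the consistent root is unstable (Theorem 4.1).
3. For $K=2$ and $N\to\infty$, the $Q$-process has three phases near the saddle-node threshold. In them $\Delta$ tends to $1$, $-1/4$ and $1$ (Theorem 4.2).
4. In the middle phase the true parameter is subcritical, but for large $N$ both scores also have a supercritical root (Theorem 4.3).

## 3. Sensitivity of the working score

The eigenvalue equation and the definition of the tilted rates give
$$
\tilde\lambda_k+\tilde\mu_k=\lambda_k+\mu_k-E,\qquad \tilde\lambda_k\tilde\mu_{k+1}=\lambda_k\mu_{k+1}.\tag{3.1}
$$
The weights $m_k=k^{-1}\prod_{j<k}\rho_j$ satisfy $m_k\lambda_k=m_{k+1}\mu_{k+1}$, and $\pi_k\propto m_kh_k^2$. Multiplying the eigenvalue equation at $j$ by $m_j$ and summing over $j>k$ gives
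$$
h_{k+1}-h_k=\frac E\mu\sum_{j>k}\frac{h_j}{j}\prod_{i=k+1}^{j-1}\rho_i .\tag{3.2}
$$
So $h$ is increasing, and $G_k:=F_k-\pi_k\lambda_k\ge0$. By (3.1),
$$
2G_k=F_k-F_{k-1}+\pi_kd_k,\qquad d_k:=\mu_k-\lambda_k-E.\tag{3.3}
$$

Let $\mathcal W=\operatorname{span}\{f_i/\lambda\}$. This space contains the constants. It consists of the functions $P(k/N)/g(k/N)$ with $\deg P\le K-1$, which also defines its elements at $k=N$. For $w\in\mathcal W$, the *centred primitive* $W$ is defined by $W_{k+1}-W_k=w_k$ and $\pi(W)=0$. Set
$$
\langle w,u\rangle=\sum_kF_kw_ku_k,\qquad 
\Gamma(w,u)=\langle w,u\rangle-\frac{\langle w,1\rangle\langle1,u\rangle}{2\langle1,1\rangle},\qquad 
B(w,u)=\sum_kG_kW_ku_k .
$$
Note that $\frac12\langle u,u\rangle\le\Gamma(u,u)\le\langle u,u\rangle$. The next lemma expresses $\Delta$ without derivatives of $h$.

**Lemma 3.1.** *In any basis of $\mathcal W$, we have $\Delta=\det(\Gamma+B)/\det\Gamma$. Moreover,*
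$$
2(\Gamma+B)(w,u)=\langle w,u\rangle-\frac{\langle w,1\rangle\langle1,u\rangle}{\langle1,1\rangle}+\pi(Wdu)-\sum_{k<N}F_kW_{k+1}(u_{k+1}-u_k).\tag{3.4}
$$

*Proof.* Identify a tangent vector $\dot\theta$ with $(v,\nu)=(\dot\lambda/\lambda,\dot\mu/\mu)\in\mathcal W\times\mathbb R$. Since $R$ is invariant under scaling of $\theta$, we have $\dot R/R=Lu$ for a linear map $L$, where $u=v-\nu$. To find $L$, take $\nu=0$, differentiate the first identity in (3.1), and multiply by $\pi_k$:
$$
F_{k-1}(Lu)_{k-1}-F_k(Lu)_k=G_ku_k+\pi_k\dot E.\tag{3.5}
$$
Multiplying by $W_k$ and summing gives $\langle w,Lu\rangle=B(w,u)$.

As bilinear forms in $(v',\nu')$ and $(v,\nu)$,
$$
\mathcal J=\langle v',v\rangle+\nu'\nu\langle1,1\rangle,\qquad H=\langle v',v+Lu\rangle+\nu'\langle1,\nu-Lu\rangle .
$$
Let $\Pi$ and $\Pi_1$ be the orthogonal projections onto $\mathcal W$ and onto the constants. Then $\mathcal J^{-1}H$ maps $(v,\nu)$ to $(v+\Pi Lu,\ \nu-\Pi_1Lu)$. It fixes $(1,1)$, and on the quotient by this vector it acts as $I+(I+\Pi_1)\Pi L$. The operator $(I+\Pi_1)^{-1}=I-\Pi_1/2$ represents $\Gamma$, so the determinant formula follows.

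For (3.4), substitute (3.3) into $B$ and sum by parts. ∎

**Theorem 3.2 (Hypotheses that always hold).** *For every $N\ge K+1$, conditions (I) and (F) hold throughout $\Theta$. If $K=1$, then $\Delta>0$ throughout $\Theta$.*

*Proof.* Suppose that $\theta$ and $\theta'$ have the same tilted rates. By (3.1), $\lambda_k'=\lambda_k\mu/\mu'$ and
$$
(\mu'-\mu)(k-\lambda_k/\mu')=E'-E\qquad(1\le k\le N).
$$
The second factor is less than $1$ at $k=1$ and equals $N$ at $k=N$. Hence $\mu'=\mu$, so $\lambda'=\lambda$ and $\theta'=\theta$.

A null vector $(v,\nu)$ of the Fisher information leaves every tilted rate stationary. Differentiating (3.1) gives $v=-\nu$ and $\nu(\mu_k-\lambda_k)=\dot E$ for all $k$. Comparing $k=1$ with $k=N$ gives $\nu=0$, which proves (F).

Now let $K=1$. Put $\bar k=\pi(k)$ and $\hat\pi_k=k\pi_k/\bar k$. The function $1-\rho_k$ is increasing, so (3.4) and Chebyshev's association inequality give
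$$
2(\Gamma+B)(1,1)=\mu\bar k\,\hat\pi\big((k-\bar k)(1-\rho_k)\big)\ge\hat\pi(k-\bar k)\,\pi(\mu_k-\lambda_k).
$$
The first factor is $\operatorname{Var}_\pi(k)/\bar k>0$. By (3.3), the second is $E+2\sum_kG_k>0$. ∎

## 4. Asymptotic properties

### 4.1 Loss of rate and loss of stability

The EM-type procedure suggested in [10, Section 7] is not specified there. A natural version allocates births to mechanisms and then maximises with $R$ frozen at its current value:
$$
\beta_i\leftarrow\frac{\sum_{k<N}N_k^+\beta_if_i(k)/\lambda_k}{\sum_{k<N}T_kf_i(k)R_k},\qquad 
\mu\leftarrow\frac{\sum_{k\ge2}N_k^-}{\sum_{k\ge2}T_k\,k/R_{k-1}} .
$$
Like scoring with $\mathcal J$, and like damped versions of either method, this iteration has the form
$$
\theta\mapsto\theta+M(\theta)\bar U_T(\theta),\qquad M\text{ continuously differentiable and positive definite}.\tag{4.1}
$$

**Theorem 4.1 (Failure for every $K\ge2$).** *For every $K\ge2$ there is $N_0(K)$ such that, for $N\ge N_0(K)$, each of the sets $\{\Delta>0\}$, $\{\Delta=0\}$ and $\{\Delta<0\}$ is non-empty in $\Theta$.*

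*(a) If $\Delta(\theta_0)=0$, then*
$$
\lim_{\epsilon\downarrow0}\ \limsup_{T\to\infty}\ \mathbb P\big(\bar U_T\text{ has a root within }\epsilon T^{-1/4}\text{ of }\theta_0\big)=0 .
$$

*(b) If $\Delta(\theta_0)<0$, then with probability tending to one, the Jacobian of every iteration (4.1) at the consistent root of $\bar U_T$ has a real eigenvalue greater than $1$.*

Part (a) applies to every rule for selecting a root, including rules that know $\theta_0$. At the same parameter, the conditional MLE converges at rate $T^{-1/2}$ by Theorem 3.2.

### 4.2 The ghost phase

Let $K=2$. Fix $\mu>0$, $\xi\in(0,\frac12)$ and $s\in\mathbb R$, and put
$$
\delta=\frac s{\sqrt N},\qquad q=\frac{1-\delta}{(1-\xi)^2},\qquad 
\beta_1=\frac{\mu q}N\Big(1-2\xi+\frac1N\Big),\qquad\beta_2=\frac{2\mu q}{N^2}.\tag{4.2}
$$
Then $\rho(x)=1-\delta-q(x-\xi)^2$. Thus $s=0$ is the saddle-node threshold, and $\xi$ is the prevalence at which the endemic equilibrium disappears. Define
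$$
a=\frac{1-2\xi}{(1-\xi)^2},\qquad s_c=\frac{2\sqrt\xi}{1-\xi}.
$$

**Theorem 4.2 (Three phases).** *Under (4.2), the following hold as $N\to\infty$.*

*(i) If $s<0$, then $E\le e^{-cN^{1/4}}$ for some $c>0$, and $\Delta\to1$.*

*(ii) If $0<s<s_c$, then $E\to\mu\xi s^2/4$ and $\Delta\to-1/4$. Under $\pi$, the variable $(k-N\xi)/\sigma$ converges in law to $\mathcal N(0,1)$, where*
$$
\sigma=\Big(\frac{N^2}{2q\delta}\Big)^{1/4}\asymp N^{5/8}.
$$

*(iii) If $s>s_c$, then $E\to\mu(1-a)$ and $\Delta\to1$. Moreover, $\pi_k\to(1-a)^2ka^{k-1}$ for each $k$.*

The conditioned prevalence thus stays near $\xi$ after the equilibrium has disappeared, and drops to zero at the second threshold $s_c$. By continuity, for every $\xi$ condition (G) fails at some $s=o(1)$ and at some $s=s_c+o(1)$.

Of the three phases, only (ii) combines the two features that motivate [10]. In (i) the extinction rate is negligible. In (iii) the number infected is of order one, so triadic infections are rare.

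### 4.3 A false root

Here distances are measured in the coordinates $(N\beta_1,N^2\beta_2,\mu)$.

**Theorem 4.3 (A supercritical root for subcritical data).** *Let $\theta_0$ be given by (4.2) with $0<s<s_c$, and fix $\alpha\ge1$. For all sufficiently large $N$, the naive estimator converges in probability to a point $\theta^\dagger\in\Theta$ at distance $O(N^{-1/4})$ from $\theta_0$. At this point*
$$
\max_{[0,1]}\rho=1+\frac{s+o(1)}{8\sqrt N},\tag{4.3}
$$
*whereas $\max\rho=1-s/\sqrt N$ at $\theta_0$. With probability tending to one as $T\to\infty$, there are a root of $\bar U_T$ and a local maximiser of $\tilde\ell_T$ within $N^{-\alpha}$ of $\theta^\dagger$. Both satisfy (4.3).*

These roots reproduce almost exactly the survival bias that conditioning is meant to remove. In this phase, the neighbourhoods in Theorems 6.5 and 6.6 of [10] cannot contain a ball of radius $CN^{-1/4}$ about $\theta_0$, for a suitable constant $C$.

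**Example 4.4.** Take $\mu=1$, $\xi=1/3$ and $s=1$, so that $s_c=\sqrt3$. Then
$$
N\beta_1=\Big(\frac34+\frac9{4N}\Big)(1-N^{-1/2}),\qquad N^2\beta_2=\frac92(1-N^{-1/2}).
$$
Recovery is faster than infection in every state, and the extinction rate tends to $1/12$. For large $N$, a long surviving path nevertheless keeps about a third of the population infected, and both score equations admit a supercritical fit to it.

## 5. Discussion

For the simplicial SIS model, the limit theorem for the conditional MLE needs no non-degeneracy assumption. The likelihood also separates the true root from the false one, because (I) makes $\theta_0$ the unique maximiser of $\tilde\Lambda$. Omitting the derivatives of the tilt factors can cost both the parametric rate and the stability of the true root.

Eigenvector derivatives can be avoided without these losses. By (3.1), along a surviving path $(X_t)$,
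$$
\tilde\ell_T=\ell_T+TE+\log(h_{X_T}/h_{X_0}).
$$
So $\nabla\ell_T+T\nabla E$ differs from the full score by a term bounded in $T$, and its sensitivity matrix is the Fisher information. Summing (3.5) gives $\partial E/\partial\beta_i=-\sum_{k<N}\pi_kf_i(k)(R_k-1)$, and homogeneity of $E$ gives $\partial E/\partial\mu$. Only $h$ itself is required.

The results have three limitations. First, $N_0(K)$ is not explicit, and we make no claim about the parameters simulated in [10]. Second, Theorem 4.1(a) is a lower bound, and we do not show that the rate $T^{-1/4}$ is attained. Third, the phase diagram and the false root are established only for $K=2$.

## Appendix A. Estimates for the Q-process

By scaling, take $\mu=1$. In every family considered below, $g$ has bounded coefficients and is bounded below on $[0,1]$ by a positive constant. The constants $c,C>0$ do not depend on $N$ or $k$, and $N$ is large. We write $O(N^{-\infty})$ for a quantity smaller than every power of $N$. By (3.1),
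$$
0\le G_k\le F_k\le Ck\pi_k.
$$

Put $t_k=\sqrt{\lambda_k\mu_{k+1}}$, with $t_0=t_N=0$. Conjugating minus the killed generator by $\sqrt m$ gives the symmetric matrix $\mathcal A$ with diagonal entries $\lambda_k+k$ and off-diagonal entries $-t_k$. Its least eigenvalue is $E$, with eigenvector $\psi=\sqrt\pi$, and $F_k=t_k\psi_k\psi_{k+1}$. Its quadratic form is
$$
\phi^\top\mathcal A\phi=\sum_kt_k(\phi_{k+1}-\phi_k)^2+\sum_kV_k\phi_k^2,\qquad V_k=\lambda_k+k-t_k-t_{k-1}.\tag{A.1}
$$
We also have $E=\pi_1+\sum_{k<N}(\sqrt{\mu_{k+1}\pi_{k+1}}-\sqrt{\lambda_k\pi_k})^2$. By Cauchy–Schwarz,
$$
\sum_kG_k|u_k|\le\sqrt{E\,\pi(\lambda u^2)}.\tag{A.2}
$$

**Lemma A.1.** *We have $\mathcal A\ge\operatorname{diag}(V)$ and $\mathcal A\ge\operatorname{diag}(1-\rho_k)$. If $\mathcal A\ge\operatorname{diag}(U)$, then for every $\varphi$,*
$$
\pi\big((U-E)\varphi^2\big)\le\sum_kF_k(\varphi_{k+1}-\varphi_k)^2.\tag{A.3}
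$$
*In particular, if $|\eta_{k+1}-\eta_k|\le1$ for all $k$, then*
$$
\sum_k\pi_k\big[U_k-E-Ck(\eta_{k+1}-\eta_k)^2\big]e^{2\eta_k}\le0.\tag{A.4}
$$
*Finally, for $1\le n<N$ and $1\le i<j\le N$,*
$$
E\le\max_{k\le n}(1-\rho_k)+n(n+1)\prod_{k\le n}\rho_k,\tag{A.5}
$$
$$
E\le N\prod_{k=i}^{j-1}\rho_k^{-1}.\tag{A.6}
$$

*Proof.* The first bound follows from (A.1). The second follows from
$$
2t_k\phi_k\phi_{k+1}\le\frac{k+1}k\lambda_k\phi_k^2+k\phi_{k+1}^2 .
$$
The right side of (A.3) equals $(\varphi\psi)^\top(\mathcal A-E)(\varphi\psi)$, which proves (A.3). Taking $\varphi=e^\eta$ gives (A.4). The last two bounds come from the Rayleigh quotients of $k\sqrt{m_k}\,\mathbf 1_{k\le n}$ and $\sqrt{m_k}\,\mathbf 1_{k\ge i}$, whose squared norms are at least $1$ and $m_j$. ∎

**Lemma A.2.** *If $E=O(N^{-\infty})$, then $\Delta\to1$.*

*Proof.* For $1\le k<N$ we have $\lambda_k\ge c$. By (3.1), every non-zero tilted rate therefore lies in $[c/N,CN]$. Some state has $\pi_k\ge1/N$, and $F_k/F_{k-1}=\tilde\lambda_k/\tilde\mu_k$. Hence there are $K$ consecutive indices with $F_k\ge N^{-C}$.

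Lagrange interpolation at these indices gives $\|u\|_\infty^2\le N^{C}\Gamma(u,u)$ on $\mathcal W$. By (A.2),
$$
|B(w,u)|\le CN^{3/2}\sqrt E\,\|w\|_\infty\|u\|_\infty .
$$
So $B\to0$ in a $\Gamma$-orthonormal basis, and Lemma 3.1 applies. ∎

Write $x=k/N$ and $y=x-\xi$. Our families have the form $1-\rho(x)=\delta+q(x)y^2$. Here $\delta\to0$, $\xi<1/2$, and $q$ is affine, bounded, and at least $c$ on $[\xi/2,1]$. We use the identity
$$
V_k=k(1-\sqrt{\rho_k})^2+\sqrt{\rho_k}\big(2k-\sqrt{k(k+1)}-\sqrt{k(k-1)}\big)+\sqrt{k(k-1)}\big(\sqrt{\rho_k}-\sqrt{\rho_{k-1}}\big).
$$
The last term is always $O(\sqrt N)$, so $V_k\ge cN$ for $x>3/4$. For $x\le3/4$, we have $\rho\ge c$ and $|\rho'|\le C|y|$, so
$$
V_k=\frac{k(1-\rho_k)^2}{(1+\sqrt{\rho_k})^2}+e_k+O\Big(x|y|+\frac xN\Big),\qquad0\le e_k\le\frac Ck.\tag{A.7}
$$

## Appendix B. Proofs of the asymptotic theorems

### B.1 Proof of Theorem 4.2

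If $s<0$, then $\rho_k\ge1+|\delta|/2$ on $cN|\delta|^{1/2}$ consecutive states. Part (i) follows from (A.6) and Lemma A.2.

From now on let $s>0$, and set
$$
E_*=\xi s^2/4,\qquad z=(k-N\xi)/\sigma,\qquad\omega=N/\sigma^2=\sqrt{2q\delta}\asymp N^{-1/4}.
$$
Then $\omega z^2=2qs\sqrt N\,y^2$. Also $E_*<1-a$ exactly when $s<s_c$.

**Step 1: the eigenvalue.** By (A.7), $V_k\ge ck$ for $x\le\xi/2$. For $\xi/2\le x\le3/4$,
$$
V_k\ge\tfrac14Nx(\delta^2+2q\delta y^2)-C|y|-C/N .
$$
We absorb the terms linear in $y$ into the quadratic term, at a cost $O(N^{-1/2})$. Together with the bounds on the two outer ranges, this gives
$$
V_k\ge E_*+c\omega z^2-CN^{-1/2}\qquad(k\ge\sqrt N).\tag{B.1}
$$
In particular, $V\ge0$ everywhere. Uniformly for bounded $z$,
$$
V_k=E_*+\xi\omega z^2/4+O(N^{-3/8}),\qquad t_k=N\xi(1+o(1)).\tag{B.2}
$$

Choose $\chi_0,\chi_1$ with $\chi_0^2+\chi_1^2=1$ and increments $O(N^{-1/2})$, such that $\chi_0=1$ for $k\le\sqrt N$ and $\chi_0=0$ for $k\ge2\sqrt N$. Then
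$$
\phi^\top\mathcal A\phi=\sum_{i=0,1}(\chi_i\phi)^\top\mathcal A(\chi_i\phi)-\sum_kt_k\phi_k\phi_{k+1}\sum_{i=0,1}\big(\chi_i(k+1)-\chi_i(k)\big)^2 .
$$
The last sum is at most $CN^{-1/2}|\phi|^2$. Apply $\mathcal A\ge\operatorname{diag}(1-\rho_k)$ to $\chi_0\phi$, and apply (B.1) to $\chi_1\phi$. We obtain $\mathcal A\ge\operatorname{diag}(U)$ with
$$
U=(1-a)\chi_0^2+(E_*+c\omega z^2)\chi_1^2-CN^{-1/2}.\tag{B.3}
$$

For upper bounds, (A.5) with $n=\lfloor\sqrt N\rfloor$ gives $E\le1-a+O(N^{-1/2})$. Next, recall that $\int(\Phi'^2+z^2\Phi^2/4)\ge\frac12\int\Phi^2$, with equality exactly for multiples of $e^{-z^2/4}$. Take as test vectors smooth compactly supported approximations of this function. By (B.2),
$$
E\le E_*+\xi\omega\big(\tfrac12+o(1)\big).\tag{B.4}
$$
Hence $E\to\min(E_*,1-a)$.

**Step 2: the invariant law for $s<s_c$.** Use (A.4) with (B.3) and $\eta=|z|$. By (B.4), the bracket in (A.4) is at least $-C\omega$ everywhere. It is at least $\omega$ when $|z|$ exceeds a large constant. Therefore
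$$
\pi(e^{2|z|})\le C.\tag{B.5}
$$

Let $\Phi_N$ be the piecewise linear function of $z$ with values $\sqrt\sigma\,\psi_k$. By (A.1),
$$
E-E_*=\sum_kt_k(\psi_{k+1}-\psi_k)^2+\pi(V-E_*).
$$
By (B.1) and (B.5), the negative part of $V-E_*$ has mean $O(N^{-1/2})=o(\omega)$. Thus (B.2) and (B.4) give, for each fixed $A$,
$$
\limsup_N\int_{-A}^A\big(\Phi_N'^2+z^2\Phi_N^2/4\big)\,dz\le\tfrac12 .
$$
So $(\Phi_N)$ is relatively compact for locally uniform convergence. Any limit has unit $L^2$ norm by (B.5), and energy at most $1/2$ by lower semicontinuity. Its square is therefore the standard normal density.

By (B.5), all moments of $z$ converge to the normal moments. The same holds under the measure $F_k/(N\xi)$. Indeed, this measure is at most $C\pi$, and (A.2) shows that its total variation distance from $\pi$ tends to zero.

**Step 3: the determinant for $s<s_c$.** Write $o_z$ for any function bounded by $o(1)(1+|z|)^C$, uniformly in $k$. Take the basis $1,p$ of $\mathcal W$, where
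$$
p=z\,g(\xi)/g(x)-\bar p
$$
and the constant $\bar p$ is chosen so that $\langle p,1\rangle=0$. Step 2 gives $\bar p=o(1)$. Hence
$$
p=z+o_z,\qquad p_{k+1}-p_k=(1+o_z)/\sigma .
$$
The centred primitives of $1$ and $p$ are $\sigma(z+o_z)$ and $\sigma\big((z^2-1)/2+o_z\big)$. Also $2\Gamma/(N\xi)\to\operatorname{diag}(1,2)$.

Put $\kappa=\delta\sigma\asymp N^{1/8}$. We have $d_k=N(\xi+y)(\delta+qy^2)-E$. Since $q\sigma y^2=z^2/(2\kappa)$ and $\kappa^2\sigma/N\to0$,
$$
\frac{\sigma}{N\xi}\,d_k=\kappa'+\frac{z^2+o_z}{2\kappa},\tag{B.6}
$$
where $\kappa'=\kappa+o(1)$ does not depend on $k$.

Now evaluate $S=2(\Gamma+B)/(N\xi)$ from (3.4). When $u=1$, only the term $\pi(Wd)$ remains, and $\kappa'$ contributes nothing because $\pi(W)=0$. The normal moments give
$$
S(1,1)=o(1/\kappa),\qquad S(p,1)=\frac{1+o(1)}{2\kappa}.
$$
When $u=p$, every contribution other than that of $\kappa'$ is $O(1)$. Hence
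$$
S(1,p)=\kappa(1+o(1)),\qquad S(p,p)=o(\kappa).
$$
So $\det S\to-1/2$, and Lemma 3.1 gives $\Delta\to-1/4$. This proves (ii).

**Step 4: the case $s>s_c$.** Now $U-E\ge-o(1)$ everywhere, and $U-E\ge c$ for $k\ge2\sqrt N$. Using (A.4) with $\eta=k/\sigma$ gives $\pi(e^{2k/\sigma})\le C$. Thus $\pi(x>\xi/2)=O(N^{-\infty})$.

Next, (A.3) with $U=V$ and $\varphi=k^j$ gives $\pi(k^{2j+1})\le C_j\pi(k^{2j})+o(1)$. By Hölder's inequality, every moment of $k$ is bounded.

Since $E\to1-a$ and $\lambda_k\to ak$, induction in (3.1) gives $R_k\to(k+1)/k$. This yields the stated limit of $\pi$. The limiting tilted rates are $a(k+1)$ and $k-1$.

In the basis $1,\ k\,g(0)/g(x)$, the matrices $\Gamma$ and $B$ converge by the moment bounds. In the limit, $\Gamma$ is positive definite and $B(w,u)=a\,\pi(Wu)$. Summation by parts gives $\pi\big((\tilde\lambda-\tilde\mu)W\big)=-\langle w,1\rangle$, which here reads $(1-a)\pi(kW)=\langle w,1\rangle$. Therefore
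$$
B(w,1)=0,\qquad B(w,k)=\frac{2a}{1-a}\,\Gamma(w,1).
$$
So the limit of $\Gamma+B$ is obtained from that of $\Gamma$ by adding a multiple of the first column to the second. Hence $\Delta\to1$. ∎

### B.2 Proof of Theorem 4.1

Since $\Theta$ is connected, the first assertion follows once $\Delta$ takes both signs. For $K=2$, this is contained in Theorem 4.2.

Let $K\ge3$. We construct a $Q$-process that lives mainly near prevalence $1/3$, but gives a small, tuned mass to states of low prevalence.

**Step 1: the family.** Set $\xi=1/3$, $\varepsilon=N^{-2/5}$ and $\delta_N=N^{-2/3}\log N$. For $|\delta|\le\delta_N$, let
$$
1-\rho(x)=\delta+q(x)(x-\tfrac13)^2,\qquad q(x)=9\varepsilon(1-x)+\tfrac94(1-\delta)x .
$$
Then $\rho(1)=0$, and $g\to g_\infty(x)=1+\frac34x+\frac94x^2$. By (2.1), this corresponds to $\beta_1,\beta_2,\beta_3>0$ and $\beta_i=0$ for $i>3$. The formula of Lemma 3.1 extends continuously to such boundary points, with $\mathcal W$ still of dimension $K$. It therefore suffices to find both signs in this family.

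In this subsection, put
$$
n=\lfloor\sqrt N\rfloor,\quad\sigma=N^{2/3},\quad z=\frac{k-N/3}\sigma,\quad I_0=\{k\le n\},\quad I_1=\{|z|\le2\log N\}.
$$
On $I_0$ we have $1-\rho_k=\varepsilon(1+o(1))$, so (A.5) gives $E\le2\varepsilon$. The bounds on $V$ in Appendix A give
$$
\begin{aligned}
V_k&\ge c\varepsilon^2k &&(k\le N/6),\\
V_k&\ge N^{-1/3}\big[c(N^{2/3}\delta+q(x)z^2)^2-C|z|-1\big] &&(k>N/6).
\end{aligned}\tag{B.7}
$$

Apply (A.4) with $U=V$ and
$$
\eta_k=(\log N)^2\min\big\{1,\ (2k/n-1)_+,\ (|z|/\log N-1)_+\big\}.
$$
Suppose that $\eta_k>0$. If $k\le N/6$, then $V_k\ge cN^{-3/10}$ and the increment of $\eta$ is $o(\varepsilon)$. If $k>N/6$, then $V_k\ge cN^{-1/3}\log^4N$ and the increment is at most $\sigma^{-1}\log N$. In both cases the bracket in (A.4) is at least $N^{-1/3}$. Where $\eta_k=0$, it is at least $-CN$. Hence
$$
\pi(I_0\cup I_1)=1-O(N^{-\infty}).\tag{B.8}
$$

**Step 2: the choice of $\delta$.** Let $G^0=\sum_{k\le n}G_k$. Summing (3.3) gives
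$$
2G^0\ge\varepsilon\sum_{k\le n}\pi_k(k/2-2).
$$
Put $n_1=\lceil1/\varepsilon\rceil$. We have $k\pi_k\propto h_k^2\prod_{j<k}\rho_j$, and $h$ is increasing. So $k\pi_k\ge c\,j\pi_j$ for $j\le k\le2n_1$. It follows that $\pi(k\le n_1)\le C\log N\cdot\pi(n_1<k\le 2n_1)$, and hence
$$
G^0\ge c\,\pi(I_0)/\log N.\tag{B.9}
$$

At $\delta=-\delta_N$, (A.6) gives $E\le Ne^{-c(\log N)^{3/2}}$. There $\Delta\to1$ by Lemma A.2, which supplies the positive sign. Also $G^0=O(N^{-\infty})$ by (A.2).

At $\delta=\delta_N$, (B.7) gives $V\ge N^{-1/3}\mathbf 1_{k>N/6}$. Since $\pi(V)\le E\le2\varepsilon$, (B.8) yields $\pi(I_0)\to1$. So $G^0\ge c/\log N$ there.

Write $r=K-1\ge2$ and $Z=N^{1/3}$. By continuity, we can fix $\delta$ so that
$$
G^0=N^{1/100}Z^{-2r}.
$$
Then (B.9) gives $\pi(I_0)\le CN^{1/100}Z^{-2r}\log N$. We show that $\Delta<0$ for this $\delta$, using the basis $w_j=z^j/g(x)$, $0\le j\le r$.

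**Step 3: the matrix $\Gamma$.** We claim that the eigenvalues of $\Gamma/N$ lie between $(\log N)^{-C}$ and $(\log N)^C$. The set $I_0$ contributes at most $CN^{-1}n\,\pi(I_0)Z^{2r}=o(1)$ to $\langle w_j,w_j\rangle/N$. The upper bound then follows from (B.8).

For the lower bound, (B.7) gives $V\ge-CN^{-1/3}\log N$. On $I_1$ we have $t_k\ge cN$, so (A.1) gives
$$
\sum_{k\in I_1}(\psi_{k+1}-\psi_k)^2\le C\sigma^{-2}\log N .
$$
Since $\min_{I_1}\psi\le|I_1|^{-1/2}$, Cauchy–Schwarz yields $\pi_k\le C\sigma^{-1}\log^2N$ on $I_1$.

Let $P(z)$ have degree at most $r$ and a coefficient vector of norm one. By the last bound, at least half of the mass of $\pi$ lies at points of $I_1$ with $|z-\zeta|\ge(\log N)^{-3}$ for every complex root $\zeta$ of $P$. At these points $1+|\zeta|\le C|z-\zeta|\log^4N$. Factorising $P$ gives $|P(z)|\ge(\log N)^{-C}$ there. Since $F_k\ge\pi_k\lambda_k\ge cN\pi_k$ on $I_1$, the claim follows.

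**Step 4: the matrix $B$.** Consider the primitive of $w_i$ that vanishes at $\lfloor N/3\rfloor$. It is $O(NZ^i)$ everywhere and $O(\sigma N^{o(1)})$ on $I_1$. On $I_0$ it equals
$$
-NZ^i\Big(\int_0^{1/3}\frac{(x-1/3)^i}{g_\infty(x)}\,dx+o(1)\Big).
$$
Because $r\ge2$, we have $NZ^r\pi(I_0)=o(\sigma)$. The mean of this primitive is therefore $O(\sigma N^{o(1)})$, and the centred primitive satisfies the same three estimates.

By (A.2) and (B.8), the states outside $I_0$ contribute to $B(w_i,w_j)/N$ at most
$$
N^{-1+o(1)}\sigma\sqrt{N\varepsilon}=N^{-1/30+o(1)}
$$
in absolute value. The set $I_0$ contributes $-G^0Z^{i+j}(c_{ij}+o(1))$, where
$$
c_{ij}=(-1/3)^j\int_0^{1/3}\frac{(x-1/3)^i}{g_\infty(x)}\,dx,\qquad c_{rr}>0.
$$
Thus the last diagonal entry of $B/N$ is $-(c_{rr}+o(1))N^{1/100}$, and every other entry is $O(N^{-1/30+o(1)})$.

Expand $\det((\Gamma+B)/N)$ in its last diagonal entry. By Step 3, the cofactor of that entry is at least $(\log N)^{-C}$, and the remaining terms are $O((\log N)^C)$. The determinant is therefore negative for large $N$, and so is $\Delta$.

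**Proof of (a).** Choose $\zeta\ne0$ with $\zeta^\top H=0$. Then $\zeta^\top D\bar U_T(\theta_0)=O_P(T^{1/2})$. With probability tending to one, the second derivatives of $\bar U_T/T$ are bounded near $\theta_0$ by a deterministic constant. By Taylor's formula, a root within $\epsilon T^{-1/4}$ of $\theta_0$ forces
$$
|T^{-1/2}\zeta^\top\bar U_T(\theta_0)|\le C'\epsilon^2+o_P(1),
$$
where $C'$ does not depend on $T$ or $\epsilon$. The variable inside the absolute value converges to a centred normal law of variance $\zeta^\top\mathcal J\zeta>0$. This proves (a).

**Proof of (b).** A consistent root exists because $H$ is invertible and $\bar U_T/T\to\Psi$ locally in $C^1$. At this root, $\det(-D\bar U_T)<0$ with probability tending to one. The real matrix $-M\,D\bar U_T$ then has negative determinant, and hence a negative real eigenvalue. So the Jacobian $I+M\,D\bar U_T$ of (4.1) has a real eigenvalue greater than $1$. ∎

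### B.3 Proof of Theorem 4.3

We return to the notation of B.1, and unprimed quantities refer to $\theta_0$. Describe a candidate $\theta'$ by the affine coordinates $(u,\nu)\in\mathcal W\times\mathbb R$, where $\lambda'=\lambda(1+u)$ and $\mu'=1+\nu$. Put $\|u\|^2=\langle u,u\rangle/\langle1,1\rangle$. The basis $1,p$ shows that $\sup_{[0,1]}|u|\le CN^{3/8}\|u\|$. Up to an additive constant,
$$
\Lambda=\sum_kG_ku_k+\sum_kF_k\big[\log(1+u_k)-u_k\big]+\langle1,1\rangle\log(1+\nu)-\pi(k)\,\nu .
$$
This function is strictly concave.

**Step 1: the naive limit.** By (3.1), $2\langle1,1\rangle=2\pi(k)-\pi(d)-2E$. By (B.6), $\pi(d)\sim N\xi\delta$. The maximising value of $\nu$ is therefore
$$
\nu^\dagger=\frac{\langle1,1\rangle}{\pi(k)}-1=-\frac\delta2(1+o(1)).
$$

Define $u^\circ\in\mathcal W$ by $\langle u^\circ,w\rangle=\sum_kG_kw_k$ for all $w\in\mathcal W$. To compute it, we first bound $\pi(p)$. By (A.2),
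$$
0=\langle p,1\rangle=\pi(\lambda p)+O(\sqrt N)=N\xi\,\pi(p)+O(\sigma).
$$
So $\kappa\,\pi(p)=o(1)$. Now (3.3) and (B.6) give
$$
2\sum_kG_k=\pi(d)\sim N\xi\delta,\qquad 
2\sum_kG_kp_k=\pi(dp)-\sum_{k<N}F_k(p_{k+1}-p_k)\sim-\frac{N\xi}\sigma .
$$
Hence
$$
u^\circ=(1+o(1))\frac\delta2-(1+o(1))\frac p{2\sigma}.\tag{B.10}
$$

On the ball $\|u-u^\circ\|\le N^{-2/3}$, we have $\|u\|=O(N^{-1/2})$ and $\sup|u|=O(N^{-1/4})$. The gradient of $\Lambda$ in $u$, taken with respect to $\langle\cdot,\cdot\rangle$, is
$$
u^\circ-u+\Pi\big[u^2/(1+u)\big].
$$
Its last term has norm $O(N^{-3/4})$, so the gradient points inwards on the boundary of the ball. The maximiser $u^\dagger$ therefore lies inside. Since $N^{-2/3}=o(1/\sigma)$, it also satisfies (B.10).

Thus $\theta^\dagger=(u^\dagger,\nu^\dagger)$ lies at distance $O(N^{-1/4})$ from $\theta_0$, and so belongs to $\Theta$. Since $\ell_T$ is concave, the naive estimator converges to $\theta^\dagger$.

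Let $\mathcal B$ be the ball $\|u-u^\dagger\|^2+(\nu-\nu^\dagger)^2\le N^{-2\alpha-2}$. Its points lie within distance $N^{-\alpha}$ of $\theta^\dagger$. Uniformly in $\theta'\in\mathcal B$ and $x\in[0,1]$,
$$
\rho_{\theta'}(x)=\rho(x)\frac{1+u}{1+\nu}=1-qy^2-\frac\omega2y+o(\delta+y^2).\tag{B.11}
$$
The maximum of this function is $1+\omega^2/(16q)+o(\delta)=1+\delta/8+o(\delta)$. This proves (4.3) throughout $\mathcal B$.

**Step 2: on $\mathcal B$, the tilt is negligible where the data lie.** Let $k_1=\lfloor N(\xi-\omega/(4q))\rfloor$. For $\theta'\in\mathcal B$, put
$$
P_-=\prod_{k\le k_1}\max\{1,\rho_{\theta'}(k/N)\},\qquad P_+=\prod_{k>k_1}\max\{1,\rho_{\theta'}(k/N)\}.
$$
By (B.11), $\log P_-\ge cN\omega\delta\ge cN^{1/4}$. Since $\rho_{\theta'}$ is a concave quadratic, the set on which it exceeds $1$ is an interval. Hence (A.6) gives $E'\le CN/(P_-P_+)$.

By (3.2), for $k\ge k_1$,
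$$
0\le h'_{k+1}-h'_k\le CNE'P_+h'_N\le CN^2h'_N/P_- .
$$
So $R'_k=1+O(N^{-\infty})$ for $k\ge k_1$. On the other hand, (B.5) gives $\pi(k\le k_1)\le Ce^{-cN^{1/8}}$. All tilted and untilted rates are at most $CN$. Therefore
$$
\pi\big(|\tilde\lambda'_k-\lambda'_k|+|\tilde\mu'_k-\mu'_k|\big)=O(N^{-\infty}).
$$
The weights in the working score are polynomially bounded, so $\Psi=\nabla\Lambda+O(N^{-\infty})$ on $\mathcal B$. By (3.1), also $\tilde\Lambda=\Lambda+E'=\Lambda+O(N^{-\infty})$ on $\mathcal B$.

**Step 3: the roots.** On $\mathcal B$, the Hessian of $\Lambda$ is at most $-cN$ times the identity, in the norm that defines $\mathcal B$. For large $N$, every $\theta'\in\partial\mathcal B$ therefore satisfies
$$
\Psi(\theta')\cdot(\theta'-\theta^\dagger)<0,\qquad\tilde\Lambda(\theta')<\tilde\Lambda(\theta^\dagger).
$$
Fix such an $N$. By uniform convergence, the same strict inequalities hold for $\bar U_T/T$ and $\tilde\ell_T/T$ with probability tending to one. The first gives a root of $\bar U_T$ in $\mathcal B$, by Brouwer's theorem. The second gives a local maximiser of $\tilde\ell_T$ in the interior of $\mathcal B$. ∎
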